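# Ripple Instability and the Failure of Residual Certificates for Water Hammer with Brunone–Vítkovský Friction

Claude

*Autonomous unpublished manuscript*

**Keywords:** water hammer, unsteady friction, physics-informed neural networks, a posteriori error estimates, entropy solutions

## ABSTRACT

Salem and Saif bound the error of a neural water hammer estimator by its residuals under quasi-steady friction, and propose instantaneous-acceleration friction as an immediate extension of their formulation. We ask whether the bound survives. For the Brunone–Vítkovský law it does not, however small the friction coefficient. Among continuous fields with positive discharge and the prescribed initial and reservoir data, the uniform limits of tanh networks with vanishing residual are exactly those that conserve mass and obey the momentum equation with an arbitrary additional drag. This holds even when the residual is measured in the maximum norm. In particular, for every monotone valve closure there are networks with arbitrarily small residuals that predict almost no pressure rise. The mechanism is an explicit pressure ripple that slows the mean flow without decaying, and it also destabilises the model itself. An arbitrarily small smooth perturbation of the steady head, measured in the maximum norm, can bring the flow almost to rest on most of the pipe in an arbitrarily short time. We prove this for every entropy solution with such data and for the viscous regularisation with any sufficiently small viscosity. Without Darcy friction the instability extends to all Hölder norms of exponent below one and stops at the Lipschitz norm.

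## NOMENCLATURE

| Symbol | Definition |
|---|---|
| $u=(h,q)$ | nondimensional head and discharge |
| $u^0=(-\lambda x,1)$ | steady state |
| $\lambda,\ k$ | quasi-steady and unsteady friction numbers |
| $c,\ \kappa$ | constants given by $c>1$, $c-1/c=k$, $\kappa=(c-1)/(c+1)$ |
| $\tau(t)$ | valve opening |
| $r_c,\ r_m,\ r_v$ | continuity, momentum and valve residuals |
| $U=(z,w)$ | slopes $(h_x+\lambda,\ q_x)$ |
| $u^*=(h^*,q^*)$ | the ripple |

## 1. INTRODUCTION

A surrogate for penstock pressure can be used near a protection limit only if its error can be bounded without knowing the true transient. Salem and Saif [1] give such a certificate for physics-informed neural networks. Under Darcy–Weisbach friction, they control the $L^2$ error by the residuals of the equations and of the valve condition.

Darcy–Weisbach friction damps pressure waves too weakly, and two corrections are in common use. One convolves the past acceleration with a weighting function. The other adds a term proportional to $q_t+\operatorname{sgn}(q)|q_x|$. Section 8.2 of [1] regards the memory in the first as an obstacle and the second as ready for use, because it can be evaluated pointwise. The second term also only removes energy, so one might expect the energy argument behind the certificate to tolerate it.

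This paper asks what a small residual implies once that term is present. In forward flow it implies only that mass is conserved and that the drag is at least the modelled drag. The reason is that $|q_x|$ responds to the slope of a ripple and ignores its height. A ripple of negligible height can therefore exert a finite force.

### 1.1. Contributions

1. **A description of all vanishing-residual limits in forward flow.** Theorem 4 identifies them with the subsolutions of the model. The answer is the same for every residual norm from $L^1$ to $L^\infty$. Network width is unrestricted.

2. **Consequences for estimation.** Networks with vanishing residuals can omit the water hammer altogether (Corollary 5). On noise-free data from a forward-flow solution, every positive coefficient $k$ below the true one has zero infimal loss (Corollary 6).

3. **Instability of the model.** The steady state is unstable in the maximum norm on arbitrarily short time intervals, and neither the entropy conditions nor vanishing viscosity restore continuous dependence (Theorem 7). For $\lambda=0$ the threshold on the Hölder scale is exactly one derivative (Corollary 8).

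### 1.2. Organisation

Earlier work is discussed in Section 2 and the model is set out in Section 3. Section 4 builds the ripple and proves that it is rigid. The main results are in Section 5, and their scope is assessed in Sections 6 and 7. Appendix A treats the viscous regularisation.

## 2. RELATED WORK

**Unsteady friction.** The instantaneous-acceleration law is due to Brunone, Golia and Greco [2]. Its direction-independent form, studied here, is associated with Vítkovský and with Pezzinga [3, 4]. It is compared in [5] with the convolution laws of Zielke [6] and of Vardy and Brown [7]. We know of no earlier theorem on continuous dependence for this model.

**Residual minimisation.** Error bounds for physics-informed networks rest on stability of the equation [8]. Known failures include nonunique minimisers under finite collocation [9] and minimising sequences that converge to non-solutions [10]. Closest to our question, Wang et al. [11] show that the $L^2$ residual is inadequate for certain Hamilton–Jacobi–Bellman equations and advocate the $L^\infty$ residual. For scalar first-order Hamilton–Jacobi equations, that remedy is justified by the comparison principle [12]. Theorem 4 shows that it fails for the present system and determines the extent of the failure.

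**Piecewise linear wave equations.** Hypoplastic models of granular media contain the absolute value of a different derivative, and their piecewise linear and periodically forced waves were studied in [13, 14]. Spontaneous motion and nonuniqueness in nonassociated plasticity, an effect found by Sandler and Rubin, are examined in [15]. Theorem 7 concerns a different defect, since it persists in a class where the unstable solution is unique.

**Techniques.** The implicit formula for the ripple is modelled on the classical solution of the Born–Infeld equation [16]. Convex entropies and invariant regions are standard tools [17, 18]. Adding fine oscillations to a subsolution is the basic step of convex integration [19]. What is new here is the four-state solution of this model, its rigidity, and its use to keep the residual small at every point.

## 3. PROBLEM FORMULATION

### 3.1. Governing System

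In the nondimensional variables of [1], the unsteady friction term is $k_tq_t+k_x\operatorname{sgn}(q)|q_x|$ with $k_t\ge0$ and $k_x>0$. Dividing $t$, $h$, $\lambda$ and $k_x$ by $\sqrt{1+k_t}$ gives

$$r_c[u]:=h_t+q_x=0,\qquad r_m[u]:=q_t+h_x+k\operatorname{sgn}(q)|q_x|+\lambda q|q|=0. \tag{1}$$

Throughout, $k>0$ and $\lambda\ge0$ are arbitrary. Define $c>1$ and $\kappa\in(0,1)$ by

$$c-\frac1c=k,\qquad \kappa=\frac{c-1}{c+1},\qquad\text{so that}\qquad k(1-\kappa^2)=4\kappa .$$

On $\Omega=[0,1]\times[0,T]$ the initial state is $u^0=(-\lambda x,1)$ and the reservoir condition is $h(0,t)=0$. The valve condition is

$$r_v[u]:=q(1,t)-\tau(t)\,\psi(h(1,t))=0 .$$

We assume only that the orifice law $\psi$ is continuous and nondecreasing, with $\psi(-\lambda)=1$.

### 3.2. Characteristic Structure and Admissibility

Where $q>0$, the slopes $U=(z,w)=(h_x+\lambda,q_x)$ satisfy

$$z_t+w_x=0,\qquad w_t+(z+k|w|)_x=-2\lambda qw. \tag{2}$$

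Suppose that $\lambda=0$ and that $\pm w\ge0$ on an open set. There $z+c|w|$ is transported at speed $\pm c$, and $z-|w|/c$ at speed $\mp1/c$. For convex $g\in C^2(\mathbb R)$ with $g''$ bounded, we therefore set

$$\eta_g=c^{-1}g(z+c|w|)+c\,g(z-|w|/c),\qquad \Psi_g=\operatorname{sgn}(w)\big[g(z+c|w|)-g(z-|w|/c)\big].$$

Appendix A shows that $\eta_g$ is a convex entropy with flux $\Psi_g$. It also constructs the *viscous solution* on the line, obtained by adding $\nu u_{xx}$ to the right of (1), and shows that it satisfies

$$\partial_t\eta_g(U)+\partial_x\Psi_g(U)\le\nu\,\partial_x^2\eta_g(U) \tag{3}$$

in distributions, with initial value $\eta_g(U(\cdot,0))$.

A Lipschitz solution of (1) on $\mathbb R\times[0,T]$ is an *entropy solution* if it satisfies (3) in this sense with $\nu=0$, for all $g$, on every strip $\mathbb R\times[0,t_0]$ where $q>0$.

Put $z_+=1+c$ and $z_-=-1-1/c$, and consider the convex quadrilateral

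$$\mathcal K=\{(z,w):\ z+c|w|\le z_+,\quad z-|w|/c\ge z_-\}.$$

It contains the origin in its interior. If $\sigma\ge0$ and $g\ge0$ vanishes exactly on $[\sigma z_-,\sigma z_+]$, then $\eta_g$ vanishes exactly on $\sigma\mathcal K$.

**Lemma 1.** Let $u$ be a viscous solution with $U(\cdot,0)$ bounded, or an entropy solution ($\nu=0$) on a strip where $q>0$. The following hold for almost every $t$.

(a) For $g\ge0$ and $\rho(x)=\operatorname{sech}((x-x_0)/\ell)$ with $\ell>0$,
$$\int\eta_g(U(x,t))\,\rho\,dx\le e^{(c/\ell+\nu/\ell^2)t}\int\eta_g(U(x,0))\,\rho\,dx .$$

(b) If $U(\cdot,0)$ takes values in $\sigma\mathcal K$, so does $U(\cdot,t)$.

(c) For $1\le p\le\infty$, $\|U(\cdot,t)\|_{L^p}\le C\|U(\cdot,0)\|_{L^p}$, with $C$ depending only on $k$.

(d) If $\nu=0$ and $U(\cdot,0)=0$ for $|x-x_0|<d$, then $U(\cdot,t)=0$ for $|x-x_0|<d-ct$.

*Proof.* We have $|\Psi_g|\le c\,\eta_g$, $|\rho'|\le\rho/\ell$ and $\rho''\le\rho/\ell^2$. Testing (3) with $\rho$ and applying Grönwall's inequality gives (a). The choice of $g$ described before the lemma gives (b), and hence (c) for $p=\infty$.

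For finite $p$, let $g$ approximate $|\cdot|^p$ locally uniformly and then let $\ell\to\infty$. For this $g$, the quantity $\eta_g^{1/p}$ is comparable to $|U|$.

For (d), take $g(y)=y^2$. For $\ell\le1$, part (a) bounds the integral of $\eta_g(U(\cdot,t))$ over $|x-x_0|<d'$ by $Ce^{(ct+d'-d)/\ell}$. Let $\ell\to0$. ∎

Part (c) says that the steady state is stable in norms containing a full derivative, for as long as the flow does not reverse.

### 3.3. The Certification Problem

As in [1], the initial and reservoir conditions are built into the estimator. A *network* is a field

$$h=-\lambda x+x(1-e^{-t})N_h(x,t),\qquad q=1+(1-e^{-t})N_q(x,t), \tag{4}$$

where $N_h$ and $N_q$ are tanh perceptrons of any width. A *certificate* is a bound on the $L^2$ error that tends to zero along every uniformly bounded sequence of networks whose residuals $r_c,r_m,r_v$ tend to zero uniformly. Theorem 1 of [1] provides one when $k=0$.

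## 4. METHOD

### 4.1. Four Compatible States

For $a,b\in[-1,1]$, consider the following linear system for two covectors $\alpha_1,\alpha_2$:

$$\alpha_1=a\,(dt-dx-\kappa\alpha_2),\qquad \alpha_2=b\,(dt+dx-\kappa\alpha_1). \tag{5}$$

With $D=1-\kappa^2ab>0$, its solution is

$$\alpha_1=\frac aD\big[(1-\kappa b)\,dt-(1+\kappa b)\,dx\big],\qquad \alpha_2=\frac bD\big[(1-\kappa a)\,dt+(1+\kappa a)\,dx\big].$$

Let $\mathsf M(a,b)$ be the space-time gradient $(dh,dq)=(\alpha_2-\alpha_1,\ -\alpha_1-\alpha_2-k\,dt)$. Since $4\kappa=k(1-\kappa^2)$, its entries satisfy

$$q_x=-h_t=\frac{a-b}{D},\qquad h_x=\frac{a+b+2\kappa ab}{D},\qquad q_t+h_x+k|q_x|=-\frac{k\,(1-ab-|a-b|)}{D}. \tag{6}$$

The last expression vanishes when $a,b\in\{\pm1\}$. With $w_0=2/(1+\kappa^2)$, the four resulting states are as follows.

| $(a,b)$ | $(1,1)$ | $(-1,-1)$ | $(1,-1)$ | $(-1,1)$ |
|---|---|---|---|---|
| $(h_x,q_x)$ | $(z_+,0)$ | $(z_-,0)$ | $(-\kappa w_0,\ w_0)$ | $(-\kappa w_0,\ -w_0)$ |

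These are the vertices of $\mathcal K$, because $(c-\kappa)w_0=z_+$ and $-(\kappa+1/c)w_0=z_-$.

Let $\Delta$ be the convex hull of the four gradients $\mathsf M(\pm1,\pm1)$. Let $\Gamma(z,w)$ be the gradient with entries

$$h_x=z,\qquad q_x=w,\qquad h_t=-w,\qquad q_t=-z-k|w| .$$

The map $\Gamma$ is positively homogeneous, and it is linear on each of the two triangles $\mathcal K\cap\{\pm w\ge0\}$. Hence

$$\Gamma(\sigma\mathcal K)\subset\sigma\Delta\qquad(\sigma\ge0). \tag{7}$$

### 4.2. The Ripple

Let $Z$ be the triangle wave with $Z(y)=y$ on $[-1,1]$ and $Z(y+2)=-Z(y)$. Define coordinates $(\xi,\zeta)$ by

$$t-x=\xi+\kappa Z(\zeta),\qquad t+x=\zeta+\kappa Z(\xi). \tag{8}$$

The right side is the identity plus a contraction, so (8) is a bi-Lipschitz change of variables of the plane. The *ripple* is

$$h^*=Z(\zeta)-Z(\xi),\qquad q^*=-Z(\xi)-Z(\zeta)-kt .$$

It is 4-periodic in $x$ and satisfies

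$$|h^*|\le2,\qquad |q^*+kt|\le2. \tag{9}$$

The function $y+\kappa Z(y)$ is odd and strictly increasing. Adding the equations in (8) therefore shows that $t$ increases with each of $\xi$ and $\zeta$ and has the sign of $\xi+\zeta$. In particular $q^*(\cdot,0)=0$.

The square $|\xi-2i|\le1$, $|\zeta-2j|\le1$ corresponds to a parallelogram $C_{ij}$, which we call a *cell*. On it, the differentials of $Z(\xi)$ and $Z(\zeta)$ solve (5) with $a=(-1)^i$ and $b=(-1)^j$. Thus $\nabla u^*=\mathsf M(a,b)$ on $C_{ij}$. In the $(x,t)$ plane, increasing $\zeta$ moves along $(1,c^{\,b})$ and decreasing $\xi$ moves along $(1,-c^{\,a})$.

**Proposition 2.** The ripple satisfies $h_t+q_x=0$ and $q_t+h_x+k|q_x|=0$ almost everywhere. Its slopes $(h^*_x,q^*_x)$ satisfy (3) with $\nu=0$ and with equality, for every $g$.

*Proof.* The equations follow from (6). Near any point other than a corner of a cell, one of $a,b$ is constant. By (6), $q^*_x$ is then locally nonnegative or locally nonpositive. The system (2) with $\lambda=0$ reduces there to two linear transport equations, which give $\partial_t\eta_g+\partial_x\Psi_g=0$.

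The corners are isolated, and the divergence of a bounded planar field cannot be concentrated at a point. No edge of a cell is horizontal, so the slopes are continuous in time with values in $L^1_{loc}$ and attain their initial values. ∎

### 4.3. Rigidity

The next statement is what makes the ripple unavoidable. Its hypothesis is convex, so it passes to weak limits of approximate solutions.

**Proposition 3.** Let $u$ be Lipschitz on $\mathbb R\times[0,S]$, with $\nabla u\in\Delta$ almost everywhere and $u(\cdot,0)=u^*(\cdot,0)$. Then $u=u^*$.

*Proof.* The definition of $\mathcal K$ and the identity $k=c-1/c$ give the following linear inequalities on $\Gamma(\mathcal K)$, and hence on $\Delta$:

$$h_x\pm c\,h_t\le z_+,\qquad h_x\pm h_t/c\ge z_-,\qquad q_t\pm c\,q_x\le-z_-,\qquad q_t\pm q_x/c\ge-z_+ .$$

The first pair are equalities at $\mathsf M(1,1)$, and the second pair at $\mathsf M(-1,-1)$. At $\mathsf M(a,-a)$ with $a=\pm1$ we have $q_t+ac\,q_x=-z_-$ and $q_t-a\,q_x/c=-z_+$.

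On a cell with signs $(a,b)$, put

$$\Phi=a\,(h-h^*)\quad\text{if }a=b,\qquad \Phi=a\,(q-q^*)\quad\text{if }a=-b .$$

In each of the four cases, the two inequalities that are equalities at $\mathsf M(a,b)$ say that $\Phi$ is nonincreasing along both $(1,c^{\,b})$ and $(1,-c^{\,a})$. That is,

$$\partial_\zeta\Phi\le0\le\partial_\xi\Phi. \tag{10}$$

Let $C'_{ij}$ be the part of $C_{ij}$ in the strip. We prove that $u=u^*$ on $C'_{ij}$ by induction on $i+j$. If $i+j<0$, then $C'_{ij}$ lies in $\{t=0\}$ and there is nothing to prove.

For the inductive step, start at a point of $C'_{ij}$ and decrease $\zeta$. Time decreases, and we reach either $t=0$ or $C'_{i,j-1}$. There $u=u^*$, so (10) gives $\Phi\le0$ at the starting point. Decreasing $\xi$ instead gives $\Phi\ge0$. Hence $\Phi=0$ on $C'_{ij}$.

If $C'_{ij}$ is a single point, it lies on $t=0$ or in an earlier cell. Otherwise $h_x=h^*_x$ almost everywhere on it when $a=b$, and $q_x=q^*_x$ when $a=-b$. By the table in Section 4.1, $\mathsf M(a,b)$ is the only point of $\Delta$ with that entry. So $u-u^*$ is constant on the convex set $C'_{ij}$. We have already found a point of this set where it vanishes. ∎

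## 5. THEORETICAL ANALYSIS

### 5.1. Limits of Vanishing Residual

A continuous field with $q>0$ is a *subsolution* if, in distributions and for both signs,

$$h_t+q_x=0,\qquad q_t+h_x\pm k\,q_x+\lambda q^2\le0. \tag{11}$$

For Lipschitz fields this means $r_c=0$ and $r_m\le0$. The quantity $-r_m$ is then an additional drag, which may have any size and any distribution in space and time.

**Theorem 4.** Let $\bar u=(\bar h,\bar q)$ be continuous on $\Omega$, with $\bar q>0$, $\bar u(\cdot,0)=u^0$ and $\bar h(0,\cdot)=0$. The following are equivalent.

(i) $\bar u$ is a subsolution in the interior of $\Omega$.

(ii) There are networks $u_n\to\bar u$ uniformly with $r_c[u_n],r_m[u_n]\to0$ uniformly on $\Omega$.

(iii) There are networks $u_n\to\bar u$ uniformly with $r_c[u_n],r_m[u_n]\to0$ in $L^1(\Omega)$.

*Proof.* Clearly (ii) implies (iii). Under (iii), $q_n>0$ for large $n$, so the momentum expression in (11) is at most $r_m[u_n]$. Passing to the limit gives (i).

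Assume (i) and fix $\delta>0$. Constants in $O(\delta)$ depend only on $k$. Constants in $O(\epsilon)$ may depend on everything chosen before $\epsilon$. Call a field *symmetric* if $h$ is odd and $q$ is even in $x$.

*Step 1: smoothing the target.* Extend $\bar u$ symmetrically to $|x|\le1$, and by $u^0$ to $t<0$. Reflection exchanges the two inequalities in (11). The extension is continuous, so no terms concentrated on $x=0$ or $t=0$ arise, and it is again a subsolution.

For small $s>0$, take the field

$$u^0(x)+(\bar u-u^0)\big((1-s)x,\ (1-s)t-s\big)$$

and mollify it with a narrow radial kernel. The relations (11) are linear in the derivatives, so they are preserved up to a uniformly small error in the inequalities. We obtain a smooth symmetric field $\tilde u$ on a closed symmetric rectangle $Q$ containing $[-1,1]\times[0,T]$ in its interior. It equals $u^0$ for $t\le t_1$, for some $t_1>0$, and

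$$\tilde q>0,\qquad r_c[\tilde u]=0,\qquad r_m[\tilde u]\le\delta,\qquad \sup_\Omega|\tilde u-\bar u|\le\delta .$$

*Step 2: choosing the local ripple.* Put $d=\max(-r_m[\tilde u],0)$. The function $m/(1-|m|)^2$ increases from $-\infty$ to $\infty$ on $(-1,1)$. Therefore

$$(A,m)\longmapsto\frac{A}{1+\kappa^2m^2}\big(2m,\ k(1-|m|)^2\big)$$

is a homeomorphism of $(0,\infty)\times(-1,1)$ onto $\mathbb R\times(0,\infty)$.

Apply its inverse to $(\tilde q_x,\ d+\delta)$, and approximate the result uniformly by smooth functions, with $A$ even and $m$ odd in $x$. Then multiply $A$ by a cutoff in time that vanishes for $t\le t_1/2$ and equals one for $t\ge t_1$. The cutoff changes the image of $(A,m)$ by $O(\delta)$, since $\tilde q_x=d=0$ for $t\le t_1$.

Set $\mathsf L=\nabla\tilde u-A\,\mathsf M(m,-m)$. By (6), the entries of $\mathsf L$ satisfy

$$q_x=-h_t=O(\delta),\qquad q_t+h_x+\lambda\tilde q^{\,2}=O(\delta). \tag{12}$$

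*Step 3: inserting the ripple.* Extend $m$ to a smooth, compactly supported function on the plane, odd in $x$, with $|m|<1$. The one-forms

$$\omega_1=\frac{(1+\kappa m)\,dt-(1-\kappa m)\,dx}{1+\kappa^2m^2},\qquad \omega_2=\frac{(1-\kappa m)\,dt+(1+\kappa m)\,dx}{1+\kappa^2m^2}$$

are linearly independent and satisfy

$$\omega_1=dt-dx+\kappa m\,\omega_2,\qquad \omega_2=dt+dx-\kappa m\,\omega_1 .$$

Thus $(m\omega_1,-m\omega_2)$ solves (5) with $(a,b)=(m,-m)$.

Let $\theta_1$ be constant along the curves $dx/dt=(1+\kappa m)/(1-\kappa m)$, with $\theta_1(x,0)=-x$. Then $\omega_1=\mu_1\,d\theta_1$ for a smooth $\mu_1>0$. Put $\theta_2(x,t)=\theta_1(-x,t)$ and $\mu_2(x,t)=\mu_1(-x,t)$, so that $\omega_2=\mu_2\,d\theta_2$.

Let $Y(y;m)$ be 1-periodic in $y$ and equal to $\min\{(1-m)y,\ (1+m)(1-y)\}$ on $[0,1]$. Its slopes are $\pm1-m$. For $\epsilon>0$, define $f_1,f_2$ at each point by

$$\begin{aligned}
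f_1&=-\kappa mf_2+\epsilon\mu_1Y(y_1;m), &\qquad y_1&=(\theta_1-\kappa f_2/\mu_1)/\epsilon,\\
f_2&=\ \ \kappa mf_1+\epsilon\mu_2Y(y_2;-m), &\qquad y_2&=(\theta_2-\kappa f_1/\mu_2)/\epsilon .
\end{aligned}$$

The right sides have slopes $\pm\kappa$ in $f_2$ and $f_1$ respectively. By the contraction principle there is a unique solution, which is Lipschitz on $Q$ and of size $O(\epsilon)$. Uniqueness gives $f_2(x,t)=f_1(-x,t)$.

Locally, $(f_1,f_2)$ agrees at each point with one of finitely many smooth pairs, obtained by replacing each $Y$ with an affine branch. It may therefore be differentiated branch by branch almost everywhere. Writing the active slopes as $a-m$ and $b+m$ with $a,b\in\{\pm1\}$, we find

$$m\omega_1+df_1=a(\omega_1-\kappa\,df_2)+O(\epsilon),\qquad -m\omega_2+df_2=b(\omega_2-\kappa\,df_1)+O(\epsilon).$$

The two left sides thus solve (5) up to $O(\epsilon)$. Consequently the symmetric field

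$$u^\epsilon=\tilde u+A\,(f_2-f_1,\ -f_1-f_2)$$

satisfies

$$\nabla u^\epsilon=\mathsf L+A\,\mathsf M(a,b)+O(\epsilon). \tag{13}$$

For small $\epsilon$ we have $q^\epsilon>0$. By (6), (12) and $A\ge0$, both residuals of $u^\epsilon$ are then $O(\delta)$ almost everywhere.

Let $\Sigma\subset Q$ be the set where $y_1$ and $y_2$ are both breakpoints of their profiles. The breakpoints of $Y(\cdot;\pm m)$ lie in $\mathbb Z$ and in $\mathbb Z+(1\pm m)/2$, and the values there are $0$ and $(1-m^2)/2$. On $\Sigma$, therefore, $(f_1,f_2)/\epsilon$ equals one of four smooth pairs independent of $\epsilon$. Each point of $\Sigma$ satisfies

$$(\theta_1,\theta_2)+\epsilon\Theta\in\epsilon\mathbb Z^2$$

for one of four fixed smooth maps $\Theta$. For small $\epsilon$ the left side is a local diffeomorphism, so $\Sigma$ is finite. Fix such an $\epsilon$.

Near each point outside $\Sigma$, one of $a,b$ is constant. By (6) and (13), there is then a sign $\varsigma$ such that

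$$\varsigma\,q_x\ge-O(\delta)\quad\text{almost everywhere near that point.} \tag{14}$$

Property (14) also holds at all points with $t<t_1/2$, where $u^\epsilon=u^0$.

*Step 4: removing the corners.* At each remaining point $p=(x_p,t_p)\in\Sigma$, set

$$l_p=\big(h^\epsilon(p)-\lambda q^\epsilon(p)^2(x-x_p),\ \ q^\epsilon(p)\big).$$

Replace $u^\epsilon$ by $l_p+\gamma\,(u^\epsilon-l_p)$, where $\gamma\in[0,1]$ is a radial cutoff that vanishes near $p$ and equals one outside a small disc. Take the discs disjoint and contained in $\{t>t_1/4\}$, and use the same cutoff at mirror points.

Write $X=(x,t)$. Since $u^\epsilon-l_p$ is Lipschitz and vanishes at $p$, we can ensure $|u^\epsilon-l_p|\,|\nabla\gamma|\le\delta$ by taking $\gamma$ to be a slowly varying function of $\log|X-p|$. The new gradient is

$$(1-\gamma)\nabla l_p+\gamma\nabla u^\epsilon+O(\delta).$$

The discharge of $l_p$ is constant, so the new value of $|q_x|$ is $\gamma|q^\epsilon_x|+O(\delta)$. Both residuals of $l_p$ vanish at $p$. Hence the residuals remain $O(\delta)$ if the discs are small enough, and (14) now holds at every point.

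Where (14) holds, $|q_x|=\varsigma q_x+O(\delta)$, so the residuals are locally linear in the gradient up to $O(\delta)$. Cover $[-1,1]\times[0,T]$ by finitely many such neighbourhoods and mollify with a sufficiently narrow radial kernel. This preserves (14) and the residual bounds. The result is a smooth symmetric field $u$ with $q>0$. It equals $u^0$ near $t=0$, lies within $O(\delta)$ of $\bar u$, and has residuals $O(\delta)$ everywhere on $\Omega$.

*Step 5: passing to a network.* Symmetry gives $h(0,t)=0$, so $u$ has the form (4) with smooth $N_h,N_q$. Tanh perceptrons with one hidden layer are dense in $C^1$ on compact sets [20]. The residuals are continuous under $C^1$ convergence when $q>0$. Letting $\delta\to0$ proves (ii). ∎

The four-state geometry is what gives uniform smallness. Smoothing a curve across which $q_x$ jumps from positive to negative would leave a residual of order one. In the ripple, the two signs meet only at isolated points.

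### 5.2. Consequences for Certification and Identification

**Corollary 5.** Let $\tau:[0,T]\to[0,1]$ be continuous and nonincreasing, with $\tau(0)=1$. There are networks whose residuals $r_c,r_m,r_v$ tend to zero uniformly and which converge uniformly to

$$h=-\lambda x,\qquad q=\tau(t).$$

*Proof.* For $0<\delta<1$, the field $(-\lambda x,\ \max(\tau,\delta))$ satisfies (11), since $q_x=0$, $q_t\le0$ and $q\le1$. Its valve residual is at most $\delta$. Apply Theorem 4 and take a diagonal sequence. ∎

In this limit the valve closes and the head never moves. For comparison, take $\lambda=0$ and $T=1/c$. Let $\varphi$ be smooth and nonincreasing, with $\varphi=1$ on $(-\infty,0]$ and $\varphi=0$ on $[T/2,\infty)$. Substitution shows that

$$q=\varphi\big(t-(1-x)/c\big),\qquad h=(1-q)/c$$

is a smooth solution of the initial–boundary value problem for the monotone closure $\tau=\varphi/\psi((1-\varphi)/c)$. Its head rises by $1/c$, and the networks of Corollary 5 miss the whole rise. So for every $k>0$ there are problems with smooth solutions that admit no certificate.

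**Corollary 6.** Let $\bar u$ be a Lipschitz solution of the initial–boundary value problem with coefficient $k^\star$ and with $\bar q>0$. Let the loss be a fixed weighted sum of the mean squared residuals for a trial coefficient $k$ and the mean squared misfit to values of $\bar u$. Its infimum over networks is zero for every $k\in(0,k^\star]$, even if $\bar u$ is observed on all of $\Omega$.

*Proof.* With coefficient $k$, the momentum residual of $\bar u$ is $(k-k^\star)|\bar q_x|\le0$. Theorem 4 applies, and uniform convergence takes care of the valve and data terms. ∎

### 5.3. Instability of the Steady State

Theorem 4 leaves open whether an entropy condition or a small viscosity would restore stability. We now show that neither does.

Fix $\sigma\in(0,1/8)$ and $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and put $S=(1-4\sigma)/(k\sigma)$. Let $P_\epsilon$ be the mollification of $h^*(\cdot,0)$ at scale $\epsilon$. Consider on the line the smooth data

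$$h(x,0)=-\lambda x+\sigma\chi(x)P_\epsilon(x/\epsilon),\qquad q(x,0)=1. \tag{15}$$

They differ from the steady state by at most $2\sigma$.

**Theorem 7.** Let $k>0$ and $\lambda\ge0$. For each $\epsilon$, let $u^\epsilon$ be either an entropy solution on $\mathbb R\times[0,\epsilon S]$ with data (15), or the viscous solution with these data and any $\nu\in(0,\epsilon^2]$. Then, as $\epsilon\to0$,

$$\sup_{\mathbb R\times[0,\epsilon S]}\big|u^\epsilon(x,t)-u^0(x)-\sigma\chi(x)\,u^*(x/\epsilon,t/\epsilon)\big|\longrightarrow0 .$$

In particular, for small $\epsilon$ we have $\sigma<q^\epsilon<2$ throughout, and

$$q^\epsilon(x,\epsilon S)<7\sigma\qquad\text{wherever }\chi(x)=1 .$$

*Proof.* By (9), the field $1+\sigma\chi q^*$ lies in $[2\sigma,1+2\sigma]$ up to rescaled time $S$. At that time it is at most $6\sigma$ where $\chi=1$. So only the convergence needs proof.

The supremum of the deviation over $x$ is continuous in $t$, and its initial value tends to zero. If the convergence fails, there are $\delta\in(0,\sigma)$, a sequence $\epsilon_n\to0$, and first times $\epsilon_ns_n\le\epsilon_nS$ at which this supremum equals $\delta$. Choose $x_n$ where the deviation at that time is at least $\delta/2$. Up to that time $\sigma<q^{\epsilon_n}<2$, so Lemma 1 applies.

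Choose $y_n\in4\mathbb Z$ with $|y_n-x_n/\epsilon_n|\le2$, and set

$$v_n(y,s)=(u^{\epsilon_n}-u^0)\big(\epsilon_n(y_n+y),\ \epsilon_ns\big),\qquad V_n=\partial_yv_n .$$

Along a subsequence, $s_n\to s_\infty$ and $\sigma\chi(x_n)\to\sigma_\infty\ge0$. The rescaled viscosity $\nu_n=\nu/\epsilon_n$ is at most $\epsilon_n$, and the equations become

$$\nabla v_n=\Gamma(V_n)+\big(\nu_n\partial_yV_n+O(\epsilon_n)\big)\,ds. \tag{16}$$

The family of inequalities (3) is invariant under this rescaling, with $\nu$ replaced by $\nu_n$.

We have $P_\epsilon'\in[z_-,z_+]$. The initial slopes $V_n(\cdot,0)$ are therefore uniformly bounded, and their distance from $\sigma_\infty\mathcal K$ tends to zero locally uniformly. By Lemma 1(c), $V_n$ is uniformly bounded for $s\le s_n$. Apply Lemma 1(a) with $\ell=1$ and with $g$ vanishing exactly on $[\sigma_\infty z_-,\sigma_\infty z_+]$. This gives

$$\operatorname{dist}(V_n,\sigma_\infty\mathcal K)\to0\quad\text{in }L^1_{loc}. \tag{17}$$

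Next, mollifying $v_n$ in $y$ at scale $\nu_n$ changes it by $O(\nu_n)$ and, by (16), makes its time derivative uniformly bounded. No mollification is needed when $\nu_n=0$. Hence

$$|v_n(y,s)-v_n(y',s')|\le C\big(|y-y'|+|s-s'|+\nu_n\big).$$

This forces $s_\infty>0$, since the deviation grows from $o(1)$ to $\delta/2$. Extend $v_n$ beyond $s_n$ as a constant in time. A subsequence then converges locally uniformly to a Lipschitz field $v$ on $\mathbb R\times[0,s_\infty]$. By periodicity, $v(\cdot,0)=\sigma_\infty u^*(\cdot,0)$.

The term $\nu_n\partial_yV_n$ tends to zero in distributions, so $\nabla v$ is the weak limit of $\Gamma(V_n)$. By (7), (17) and convexity, $\nabla v\in\sigma_\infty\Delta$ almost everywhere. If $\sigma_\infty>0$, Proposition 3 gives $v=\sigma_\infty u^*$. If $\sigma_\infty=0$, the same identity is immediate. In either case it contradicts the choice of $x_n$. ∎

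For small $\epsilon$, Lemma 1(d) and (1) show that the entropy solutions equal $u^0$ near $x=0$ and $x=1$. They therefore satisfy the reservoir condition and the valve condition with $\tau\equiv1$. The flow is almost stopped while the valve stays fully open.

**Corollary 8.** Let $\lambda=0$. The field $(0,1)+\sigma u^*(x/\epsilon,t/\epsilon)$ is the unique entropy solution on $\mathbb R\times[0,\epsilon S]$ with its initial data. For each $\alpha\in(0,1)$, there are such solutions whose data tend to $u^0$ in $C^\alpha$ and whose discharge at the final time tends uniformly to zero, with final times tending to zero.

*Proof.* The field has $q\ge2\sigma$ by (9), and it is an entropy solution by Proposition 2. Consider any other entropy solution with the same data. While its discharge is positive, Lemma 1(b) and (7) place its gradient in $(\sigma/\epsilon)\Delta$, so it coincides with this field by Proposition 3. Since $q\ge2\sigma$, continuation in time gives uniqueness on the whole strip.

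Now take $\sigma=\epsilon^{\alpha'}$ with $\alpha<\alpha'<1$. The initial perturbation is $O(\epsilon^{\alpha'-\alpha})$ in $C^\alpha$. The final time is at most $\epsilon^{1-\alpha'}/k$, and the final discharge is at most $6\sigma$. ∎

The statement fails for the Lipschitz norm. There Lemma 1(c) and (1) bound $q_t$ by a constant times the initial slopes.

### 5.4. Convolution Friction

The law that [1] regards as the harder one keeps the certificate. The following combines the energy argument of [1] with a classical positivity property of monotone kernels [21], and is included for contrast.

**Proposition 9.** Replace $k\operatorname{sgn}(q)|q_x|$ in (1) by $\int_0^tW(t-s)\,q_t(x,s)\,ds$, where $W\ge0$ is nonincreasing and locally integrable. Let $u$ be a $C^1$ solution of the initial–boundary value problem and $\hat u$ a network. Put $E(t)=\|(\hat u-u)(\cdot,t)\|_{L^2}$ and $B=\sup_t|(\hat h-h)(1,t)|$. Then

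$$E(t)\le\int_0^t\|(r_c,r_m)[\hat u](\cdot,s)\|_{L^2}\,ds+\big(2B\,\|r_v[\hat u]\|_{L^1(0,t)}\big)^{1/2}.$$

*Proof.* Let $e=\hat q-q$, extended by zero to $t<0$. If $W$ is the indicator of $[0,\ell]$, then

$$\int_0^te\,(W*e_t)\,ds=\int_0^te(s)\big(e(s)-e(s-\ell)\big)\,ds\ge0$$

by the Cauchy–Schwarz inequality. A general $W$ is a superposition of such indicators, so the same sign holds.

Multiply the error equations by $\hat u-u$ and integrate. The contributions of $W$, of $q|q|$ and of $\psi$ have favourable signs, which leaves

$$E(t)^2\le2\int_0^tE\,\|(r_c,r_m)\|_{L^2}\,ds+2B\,\|r_v\|_{L^1(0,t)} .$$

The square-root form of Grönwall's lemma gives the claim. ∎

## 6. DISCUSSION

### 6.1. What the Results Support

By (9), a ripple of head amplitude $\hat H$ and wavelength $\ell$ slows the mean flow as much as an additional head-loss gradient $2k\hat H/\ell$. As an illustration of this formula, which neglects Darcy friction, take $k=0.01$, $\hat H=3$ m and $\ell=50$ m. Over the 1200 m penstock of [1] the equivalent loss is 1.44 m, against a steady friction loss of 1.43 m. The amplitude is one per cent of the gross head.

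Denser collocation and stronger $L^p$ losses cannot restore the certificate, because the residuals in Theorem 4 are small at every point. A valid bound must use further information, such as control of higher derivatives, or a different friction law.

### 6.2. Limitations

Theorem 4 assumes positive discharge and unrestricted width. It shows that misleading networks exist, and does not show that a particular optimiser finds them. The original linear law of [2], which has no absolute value, is not covered.

Theorem 7 uses a specially shaped initial ripple. It makes no claim about generic perturbations or about excitation through the valve alone. Its wavelength tends to zero, so it describes a defect of the equations and is not a prediction about a real pipe.

We have not proved that entropy solutions exist for the smooth data (15). The theorem applies to any that exist and to the viscous solutions, which always do. In the setting of Corollary 8, existence and uniqueness are both proved.

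## 7. CONCLUSION

The Brunone–Vítkovský term is local and dissipative, but a small residual does not control the error in its presence. In forward flow, the limits of networks with uniformly vanishing residual are exactly the subsolutions, and for monotone closures such networks can omit the pressure surge. The ripple responsible is rigid, and it makes the steady state unstable in the maximum norm for entropy solutions and under vanishing viscosity. Convolution friction with a nonnegative, nonincreasing kernel retains the residual bound. Whether entropy solutions of (1) exist and are unique for general Lipschitz data remains open.

## APPENDIX A. THE VISCOUS REGULARISATION

**A.1 Existence.** Fix a nondecreasing, globally Lipschitz $\phi\in C^1(\mathbb R)$ with $\phi(q)=q^2$ on $[0,2]$. For $\nu>0$, the viscous solution solves

$$h_t+q_x=\nu h_{xx},\qquad q_t+h_x+k|q_x|+\lambda\phi(q)=\nu q_{xx}$$

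on the line. This is (1) with viscosity as long as $0<q<2$, which Theorem 7 shows to be the case for the solutions considered.

The lower-order terms define a globally Lipschitz map of $u-u^0$ from $H^1$ to $L^2$. For data in $u^0+H^1$, the standard fixed-point argument [22] and $L^2$ regularity for the heat equation give a unique solution with

$$u-u^0\in C([0,T];H^1)\cap L^2(0,T;H^2)\qquad\text{for every }T.$$

Its slopes lie in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$ and satisfy

$$U_t+\mathcal F(U)_x=\nu U_{xx}-\big(0,\ \lambda\phi'(q)\,w\big),\qquad \mathcal F(z,w)=(w,\ z+k|w|). \tag{18}$$

**A.2 The entropy inequality.** We have

$$\partial_w\eta_g=\operatorname{sgn}(w)\big[g'(z+c|w|)-g'(z-|w|/c)\big].$$

This expression vanishes at $w=0$, and $w\,\partial_w\eta_g\ge0$. So $\eta_g$ has a Lipschitz gradient. It is convex on each half-plane $\pm w\ge0$, and being $C^1$ it is convex on the whole plane.

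For $U\in H^1$, the identity $\nabla\eta_g(U)\cdot\mathcal F(U)_x=\Psi_g(U)_x$ holds on $\{w\ne0\}$ by direct calculation using $k=c-1/c$. Both sides vanish almost everywhere on $\{w=0\}$.

Test (18) with $\rho\,\nabla\eta_g(U)$, where $\rho\ge0$ is smooth and compactly supported. The friction term has the favourable sign, and $\partial_x[\nabla\eta_g(U)]\cdot U_x\ge0$ by convexity. Dropping these two terms gives (3).
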